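\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mg}{\mathsf{MisraGries}}
\newcommand{\spacesaving}{\mathsf{SpaceSaving}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The Price of a Private Heavy Hitter, in Counters and in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private versions of Misra--Gries and SpaceSaving have optimal error up to a constant factor. This does not tell us how much memory a given heavy hitter threshold requires, and Holland's private SpaceSaving reaches its threshold by using extra counters. We study when that extra capacity is necessary. We consider $(\eps,\delta)$-private one-pass algorithms, with $0<\delta<\eps\le1$, that read at most $T$ updates, release only labels that occur, and release each label of frequency at least $h$ with probability at least $1-\beta\ge1/2$. Let $\nu$ be the smallest threshold attainable with unlimited memory.

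First, we treat counter algorithms, which may be randomized but access labels only through equality tests. Here $\lfloor T/(h-\nu+1)\rfloor$ counters suffice, and this is optimal to within one counter when $\beta=0$ and $h\ge2\nu$. For every $\beta<1/64$, an algorithm with $m$ counters needs $h\ge\nu+(1-32\beta)(T-\nu)/(m+1)-\bigO(1/\eps)$. For small $\beta$, the streaming error and the privacy error therefore add.

Second, we show that hashing escapes this bound. For fixed $\eps$, labels of $w\ge2\log_2T$ bits, and $\nu+\bigO(1)\le h\le T/2$, the optimal expected memory over all one-pass algorithms is $\Theta(Tw/\min\{h,\,h-\nu+w\})$ bits. At the bottom of this range, and for $\log(1/\delta)=\bigO(w)$, a hashed trie uses $\bigO(T/h)$ words in expectation, while every counter algorithm needs a factor $\Omega(\log(1/\delta))$ more.
\end{abstract}

\section{Introduction}
\label{sec:intro}

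In a stream of $T$ updates, all items of frequency at least $h$ can be retained with about $k=T/h$ counters, using either $\mg$~\cite{MG} or $\spacesaving$~\cite{MAE}. Since $k$ items can be this frequent, there is little to improve. The picture is less clear when the output must satisfy \emph{differential privacy} ($\DP$), because the algorithm must then also withhold rare labels.

Lebeda and T\v{e}tek~\cite{LT} showed how to release an $m$-counter $\mg$ summary with error $T/(m+1)+\bigO(\eps^{-1}\log(1/\delta))$. Holland~\cite{Holland} gave a private $\spacesaving$ and drew attention to the \emph{capacity} needed for a prescribed threshold. With $\gamma=\eps^{-1}\ln(2/\delta)$, that algorithm recalls heavy items once its capacity is expanded from $k$ to a value $m$ satisfying
\begin{equation}
\label{eq:holland}
T/m+1+2\gamma\;\le\;h .
\end{equation}
The expansion is slight when $h\gg\gamma$. It doubles the table near $h=4\gamma$, and it reaches a constant fraction of the stream as $h$ approaches $2\gamma$.

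Both papers justify optimality by citing two separate lower bounds: $T/(m+1)$ for summaries of size $m$~\cite{BKMT}, and $\Omega(\eps^{-1}\log(1/\delta))$ for private release~\cite{BV}. These give the \emph{maximum} of the two errors, whereas \eqref{eq:holland} pays their \emph{sum}. For error, the difference is a factor of two. For memory it is unbounded, since an algorithm that attained the maximum would need no extra capacity at all. We show that counter algorithms must pay the sum when the recall failure probability is small. We also show that, as a result, they can be far from memory-optimal under privacy.

\subsection{Our contributions}

We study private algorithms that release only labels occurring in the stream and that miss each label of frequency at least $h$ with probability at most $\beta$. Throughout, $0<\delta<\eps\le1$, $\beta\le1/2$, and labels have $w\ge2\log_2T$ bits. Let $\nu$ be the least $h$ for which this is possible with unlimited memory. Its value is known exactly~\cite{CGSS,DVGM}, and for $\beta=\delta$ it is $2\gamma\pm\bigO(\eps^{-1}\log(2/\eps))$. Call $s=h-\nu+1$ the \emph{slack}.

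\begin{itemize}
\item \textbf{The capacity of counter algorithms.} We show that $\lfloor T/s\rfloor$ counters suffice (Theorem~\ref{thm:upper}). A randomized algorithm that accesses labels only by equality tests needs $\lfloor(T-\nu+1)/s\rfloor$ counters when $\beta=0$ (Theorem~\ref{thm:perfect}). When $\beta<1/64$, it needs
\[
(1-32\beta)\left\lfloor\frac{T-\nu+1}{s+\bigO(1/\eps)}\right\rfloor
\]
counters (Theorem~\ref{thm:flush}). Both lower bounds allow unlimited memory for everything other than labels.

\item \textbf{An algorithm that beats every counter algorithm.} A hashed trie attains threshold $\nu+\bigO(\eps^{-1}\log(2/\eps))$ with $\bigO(\eps T\log(2/\eps)+Tw/\nu)$ expected bits (Theorems~\ref{thm:trieprivacy} and~\ref{thm:trie}). For fixed $\eps$ and $\log(1/\delta)=\bigO(w)$, this is $\bigO(k)$ words. At the same threshold, counter algorithms need $\Omega(k\log(1/\delta))$ counters, even in expectation (Corollary~\ref{cor:separation}).

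\item \textbf{The optimal number of bits.} For $h\le T/2$, every one-pass algorithm needs
\[
\Omega\!\left(\frac{Tw}{\min\{h,\;s+w/\eps\}}\right)
\]
expected bits. For all $h$ from the threshold of the trie upward, one of our two algorithms matches this within a factor $\bigO(\log(2/\eps))$ (Theorem~\ref{thm:bits}).
\end{itemize}

In particular, take $\eps$ fixed, $\beta=\delta\le1/T$ and $m\ge\ln(1/\delta)$. Then the best threshold for $m$ counters is $T/(m+1)+2\gamma\pm\bigO(1)$. Within this class, \eqref{eq:holland} can be improved by only one counter and an additive constant.

The lower bounds also apply to algorithms that report frequency estimates. Our two algorithms report labels only, and we make no claim about the update time of the trie.

\subsection{Proof overview}

Privacy and recall together nearly determine how likely a label is to be released. It must be unlikely just below a certain frequency $\mu$, and likely just above $\mu+s$. We can therefore test whether a label has already occurred about $s$ times by appending slightly fewer than $\mu$ copies of it. The algorithm must remember about $T/s$ labels, although only $T/h$ can be heavy.

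This argument is sharp for perfect recall. When misses are allowed, an algorithm with $m$ counters can respond to $m+1$ labels by forgetting a random one, which harms each label only rarely. We amplify the harm. Once some labels are forgotten, a new arrival could be one of them, so the algorithm must make room for it. A short burst of new labels then doubles the forgotten fraction. All the bursts together cost only $\bigO(1/\eps)$ updates per label.

The trie uses the fact that a rare label can be remembered by a short fingerprint. It spends two more bits of fingerprint for roughly every $1/\eps$ occurrences. Over such a step the release probability grows by a factor of about $e$, while the collision probability falls by a factor of $4$. The privacy cost of collisions is then a convergent series.

\subsection{Paper Outline}

Section~\ref{sec:prelims} defines the problem, and Section~\ref{sec:prior} reviews the methods we build on. Section~\ref{sec:counters} treats counter algorithms, Section~\ref{sec:trie} presents the trie, and Section~\ref{sec:bits} proves the bound in bits. Further related work is in Appendix~\ref{app:related}.

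\section{Preliminaries}
\label{sec:prelims}

\subsection{Privacy}

A stream is a sequence of at most $T$ labels from a universe $\U$, where $T$ is public. We write $f_x$ for the frequency of $x$, $x^r$ for a block of $r$ copies of $x$, and $PQ$ for concatenation. Two streams are \emph{neighboring} if one results from deleting a single update of the other.

\begin{definition}[\cite{DR}]
An algorithm $\A$ is $(\eps,\delta)$-$\DP$ if $\Pr[\A(X)\in Z]\le e^{\eps}\Pr[\A(X')\in Z]+\delta$ for all neighboring $X,X'$ and all sets $Z$ of outputs.
\end{definition}

There is one output, at the end of the stream. We assume throughout that $0<\delta<\eps\le1$, $0\le\beta\le1/2$, and $w=\log_2|\U|\ge\max\{16,\,2\log_2T\}$. A word has $w$ bits.

\subsection{Heavy Hitter Detection}

\begin{definition}
For an integer $1\le h\le T$, an \emph{$(h,\beta)$-selector} is an $(\eps,\delta)$-$\DP$ algorithm $\A$ whose output is a set of labels occurring in its input $X$, and for which $\Pr[x\in\A(X)]\ge1-\beta$ whenever $f_x\ge h$.
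\end{definition}

A label is \emph{released} if it is in the output and \emph{missed} otherwise. The memory of a one-pass algorithm is the length of the state it keeps between updates, in a prefix-free encoding. \emph{Expected memory} is the expectation over the coins, maximized over streams and times. Algorithms may toss coins of any bias. Our lower bounds also allow free access to a random tape.

\section{Prior Methods}
\label{sec:prior}

\subsection{Counter Methods}

The state of $\mg$ with $m$ counters is a vector $c\in\mathbb{Z}_{\ge0}^{\U}$ with at most $m$ nonzero entries. An arrival $x$ adds $1$ to $c_x$. If $m+1$ entries are now nonzero, all of them are decremented. We write $F_x(c)$ for the resulting state. If $D$ decrement rounds occur on a stream $X$, then
\begin{equation}
\label{eq:mg}
|X|=\|c\|_1+(m+1)D,\qquad f_x-D\le c_x\le f_x .
\end{equation}
$\spacesaving$ with $m+1$ counters is an equivalent summary, whose estimates are $c_x+D$~\cite{ACHPWY}.

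Our lower bounds cover the following class, modeled on that of Demaine, L\'opez-Ortiz and Munro~\cite{DLM}.

\begin{definition}
A \emph{counter algorithm with $m$ counters} has $m$ registers, each empty or holding a label, and a randomized control with unlimited memory. On each arrival, the control learns only which registers hold the arriving label. It may then clear registers and copy the arriving label into a register. At the end, it chooses the registers whose labels are released.
\end{definition}

Counts, timestamps, sampling decisions and noise all belong to the control. The class thus includes $\mg$ and the private $\spacesaving$ of~\cite{Holland}, with its recency rule.\footnote{The threshold in~\cite{Holland} is computed from the stream length and is treated as equal on neighboring streams. We read it with the public bound $T$ in place of the length. None of our proofs depends on results of that paper.} It excludes algorithms that retain hash values of discarded labels. A label is \emph{held} while it is in some register.

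\subsection{Release with Unlimited Memory}

Apply the definition of $\DP$ to an event and to its complement. If the event has probability at most $p$ on one stream, then on a neighbor it has probability at most
\[
\Phi(p)=\min\{\,e^{\eps}p+\delta,\;\;1-e^{-\eps}(1-p-\delta),\;\;1\,\}.
\]
The function $\Phi$ is nondecreasing and $\Phi(p)\ge p$. Let $\pi(0)=0$ and $\pi(n+1)=\Phi(\pi(n))$. Deleting the copies of $x$ one at a time shows that every selector satisfies
\begin{equation}
\label{eq:offline}
\Pr[x\text{ is released}]\le\pi(f_x).
\end{equation}
Conversely, coins of bias $\pi(n)$ and $\pi(n+1)$ satisfy the $(\eps,\delta)$ inequality in both directions. Releasing each $x$ independently with probability $\pi(f_x)$ is therefore private. This optimal rule is due to Desfontaines et al.~\cite{DVGM} and Cohen et al.~\cite{CGSS}. Define
\[
\mu=\min\{n:\pi(n)\ge\tfrac12\},\qquad
\nu=\min\{n:\pi(n)\ge1-\beta\},\qquad
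\lambda=\lceil\eps^{-1}\ln2\rceil\le2/\eps .
\]
A selector exists exactly when $h\ge\nu$. We assume this from now on and set
\[
s=h-\nu+1,\qquad T'=T-\nu+1,\qquad r_t=\max\{0,\;\mu-1-t\lambda\}.
\]

\begin{lemma}[The offline curve]
\label{lem:curve}
The following hold.
\begin{enumerate}
\item[(a)] For integers $t\ge0$, both $\pi(r_t)$ and $1-\pi(\mu+t\lambda)$ are at most $2^{-t-1}$.
\item[(b)] $\pi(n)\le\min\{(\delta/\eps)e^{\eps n},\;n/\mu\}$ for all $n\ge0$.
\item[(c)] $\pi(2\mu)=1$, and hence $\mu\le\nu\le2\mu$.
\item[(d)] $(1-\Phi(p))/(1-p)$ is nonincreasing on $[0,1)$.
\item[(e)] $\nu=\frac1\eps\ln\frac{\eps}{\delta}+\frac1\eps\ln\frac{1}{\beta+\delta/\eps}\pm\bigO(1/\eps)$.
\end{enumerate}
\end{lemma}

The proof is a calculation with the recurrence and appears in Appendix~\ref{app:curve}.

\section{The Capacity of Private Counter Algorithms}
\label{sec:counters}

\subsection{A Sufficient Capacity}

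We begin with the upper bound against which the lower bounds are measured. It applies the offline rule to shifted $\mg$ counters. The neighboring structure of $\mg$, and the idea of shifting its counters to lower their sensitivity, come from Lebeda and T\v{e}tek~\cite{LT}. We use that structure in the following form.

\begin{lemma}
\label{lem:commute}
If $X'$ is obtained by deleting one update from $X$, then there is a label $y'$ such that $\mg$ reaches the same state on $X$ and on $X'y'$.
\end{lemma}

\begin{proof}
It suffices to show that for every state $c$ and labels $x,y$ there is a $y'$ with $F_x(F_y(c))=F_{y'}(F_x(c))$. The extra update can then be moved to the end one position at a time. For $x=y$ this is trivial. Otherwise let $v$ be $c$ with $1$ added at $x$ and at $y$, and let $S$ be the support of $v$.

If $|S|\le m$, both orders of arrival give $v$. If $|S|=m+1$, both orders decrement $S$ exactly once. Indeed, if the first arrival triggers the decrement, its own entry returns to zero, so the second arrival cannot trigger another. In these two cases take $y'=y$. If $|S|=m+2$, then $F_x(c)=F_y(c)$, and we take $y'=x$.
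\end{proof}

\begin{theorem}
\label{thm:upper}
There is a counter algorithm with $\lfloor T/s\rfloor$ counters that is an $(h,\beta)$-selector.
\end{theorem}

\begin{proof}
Run $\mg$ with $m=\lfloor T/s\rfloor$ counters. By~\eqref{eq:mg}, $D\le T/(m+1)<s$. Release each $x$ independently with probability $\pi(g_x)$, where
\[
g_x=\max\{0,\;c_x+D-(s-1)\}.
\]
If $c_x=0$ then $g_x=0$, so only held labels are released. If $f_x\ge h$, then $g_x\ge h-s+1=\nu$, which gives recall.

For privacy, take $X,X',y'$ as in Lemma~\ref{lem:commute}. The streams $X$ and $X'y'$ have the same length and state, and so the same $D$ and $g$. Consider the last update of $X'y'$. If it causes no decrement, only $g_{y'}$ can change, and by at most $1$. If it causes a decrement, then $c_x+D$ is unchanged for each previously held $x$, and every other score is zero before and after. Hence the release coins on $X$ and $X'$ differ in at most one coordinate, where the biases are consecutive values of $\pi$.
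\end{proof}

\subsection{Probing a Summary}

The next lemma holds for every selector, however it stores its data.

\begin{lemma}[Probing]
\label{lem:probe}
Fix an $(h,\beta)$-selector, a stream $P$ with $|P|\le T'$, and integers $t,u\ge0$.
\begin{enumerate}
\item[(a)] If $z$ does not occur in $P$, then $z$ is released on $Pz^{r_t}$ with probability at most $2^{-t-1}$.
\item[(b)] If $x$ occurs in $P$ at least $\min\{h,\;s+1+(t+u)\lambda\}$ times, then $x$ is missed on $Px^{r_t}$ with probability at most $\max\{\beta,2^{-u-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both streams have length at most $T$, because $r_t\le\nu-1$. Part (a) follows from~\eqref{eq:offline} and Lemma~\ref{lem:curve}(a).

For (b), let $f$ be the frequency of $x$ in $Px^{r_t}$. If $f\ge h$, the claim is the recall guarantee. Otherwise $f\ge s+\mu+u\lambda$. Append $h-f$ further copies of $x$. Since $x$ occurs at least $s$ times in $P$, the length is at most $T'+h-s=T$. Suppose $x$ were released with probability at most $\pi(f-s)$ before the extension. Applying $\Phi$ once for each added copy would bound its release probability at frequency $h$ by $\pi(h-s)=\pi(\nu-1)<1-\beta$, contradicting recall. So $x$ is released on $Px^{r_t}$ with probability greater than $\pi(\mu+u\lambda)\ge1-2^{-u-1}$.
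\end{proof}

A counter algorithm cannot distinguish a discarded label from a new one.

\begin{lemma}[Swapping]
\label{lem:swap}
Fix the coins of a counter algorithm, and suppose that neither $x$ nor $y$ is held after some prefix. Exchanging $x$ and $y$ in the rest of the stream exchanges them in every later set of held labels and in the output.
\end{lemma}

\begin{proof}
By induction on time, the two runs have the same control state, and their registers agree up to the exchange. Each equality test therefore has the same result in both.
\end{proof}

\begin{theorem}[Perfect recall]
\label{thm:perfect}
Let $\beta=0$. A counter algorithm that is an $(h,0)$-selector has at least $\lfloor T'/s\rfloor$ counters.
\end{theorem}

\begin{proof}
Suppose it has fewer than $N=\lfloor T'/s\rfloor$. Take distinct labels $a_1,\dots,a_N,z$ and let $P=a_1^s\cdots a_N^s$. By~\eqref{eq:offline}, $z$ is missed on $Pz^{\nu-1}$ with positive probability. For every outcome of the coins, some $a_i$ is not held after $P$. Hence there is a fixed $i$ for which both events occur together with positive probability. By Lemma~\ref{lem:swap}, those coins cause $a_i$ to be missed on $Pa_i^{\nu-1}$. This stream has length at most $T$ and contains $h$ copies of $a_i$, a contradiction.
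\end{proof}

If $h\ge2\nu$, then $T-T'<s$, so Theorems~\ref{thm:upper} and~\ref{thm:perfect} differ by at most one counter.

Before treating $\beta>0$ sharply, we record a weaker bound that holds more generally. It counts labels in expectation, and it allows order comparisons, which the variant of $\mg$ in~\cite{LT} uses to break ties.

\begin{lemma}
\label{lem:expected}
A counter algorithm that is an $(h,\beta)$-selector holds at least $\frac14\lfloor T'/(s+2\lambda)\rfloor$ labels in expectation after some stream. This remains true if the control also learns how each arrival compares with the held labels in a fixed total order on $\U$.
\end{lemma}

\begin{proof}
Let $N=\lfloor T'/(s+2\lambda)\rfloor$ and choose labels $a_1<z_1<\dots<a_N<z_N$. Let $P$ contain $s+1+\lambda$ copies of each $a_i$. By Lemma~\ref{lem:probe} with $t=1$ and $u=0$, $a_i$ is released on $Pa_i^{r_1}$ with probability at least $1/2$, and $z_i$ is released on $Pz_i^{r_1}$ with probability at most $1/4$. Use the same coins in the two runs. If $a_i$ is not held after $P$, then all comparisons agree, and $a_i$ is released in the first run exactly when $z_i$ is released in the second. So each $a_i$ is held after $P$ with probability at least $1/4$.
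\end{proof}

\subsection{Flushing a Summary}

For $\beta>0$, the stream in Theorem~\ref{thm:perfect} ensures only that some fixed label is forgotten with probability $1/(m+1)$. That can weaken the bound on $h$ by about $\eps^{-1}\ln(m+1)$, which may be as large as the privacy term itself. We avoid this loss by raising the forgotten fraction to a constant.

\begin{theorem}
\label{thm:flush}
Let $\beta<1/64$. If a counter algorithm with $m$ counters is an $(h,\beta)$-selector, then
\[
m\;\ge\;(1-32\beta)\left\lfloor\frac{T'}{s+10\lambda}\right\rfloor .
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor T'/(s+10\lambda)\rfloor$ and suppose that $m<(1-32\beta)N$. Then $m\le N-1$, and $p=(N-m)/N$ satisfies $p>32\beta$ and $p\ge1/N$. Let $\ell$ be the least integer with $\ell\ge4$ and $2^{-\ell}\le p$.

\smallskip
\emph{The stream.} Let $A$ be a set of $N$ labels, and let $P_\ell$ consist of a block of $s+1+7\lambda$ copies of each. For $t=\ell-1,\ell-2,\dots,4$, let $G_t$ be a set of $2\lfloor2^{-t}N\rfloor$ new labels. It is nonempty because $2^{-t}>p\ge1/N$. Form $P_t$ by appending to $P_{t+1}$ a block of $(3t-7)\lambda$ copies of each label of $G_t$. Since $\sum_{t\ge4}2^{-t}(3t-7)=1$,
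\[
|P_4|\;\le\;N(s+1+7\lambda)+2N\lambda\;\le\;T' .
\]
Let $z$ be a label that does not occur in $P_4$. All runs below use the same coins.

Let $\alpha_t$ and $\eta_t$ be the fractions of $A$ and of $G_t$ that are not held after $P_t$. We always have $\alpha_\ell\ge p\ge2^{-\ell}$. If $\eta_t\le1/2$, then $G_t$ occupies at least $\lfloor2^{-t}N\rfloor$ registers. This leaves at most $N-1-\lfloor2^{-t}N\rfloor$ for $A$, so $\alpha_t\ge2^{-t}$. By downward induction, $\alpha_4\ge1/16$ unless one of the events
\[
B_t=\{\alpha_{t+1}\ge2^{-t-1}\ \text{ and }\ \eta_t>1/2\},\qquad 4\le t<\ell,
\]
occurs.

\smallskip
\emph{The events $B_t$ are unlikely.} Let $M_t$ be the event that $z$ is missed on $P_tz^{r_{t-1}}$. By Lemma~\ref{lem:probe}(a), $\Pr[\neg M_t]\le2^{-t}$. For $x\in A$ and $y\in G_t$, let $P_t^{x,y}$ be $P_t$ with the block of $y$ replaced by equally many copies of $x$. Suppose that, in the run on $P_tz^{r_{t-1}}$,
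\begin{enumerate}
\item[(i)] $x$ is not held after $P_{t+1}$,
\item[(ii)] $y$ is not held after $P_t$, and
\item[(iii)] $M_t$ occurs.
\end{enumerate}
The label $y$ does not occur in $P_{t+1}$, so by (i) we may apply Lemma~\ref{lem:swap} to $x$ and $y$ at that point. By (ii) and (iii), $x$ is not held after $P_t^{x,y}$, and $z$ is missed on $P_t^{x,y}z^{r_{t-1}}$. Applying the lemma again, to $x$ and $z$, shows that $x$ is missed on $P_t^{x,y}x^{r_{t-1}}$.

On the other hand, $x$ occurs $s+1+3t\lambda$ times in $P_t^{x,y}$. Lemma~\ref{lem:probe}(b), with parameters $t-1$ and $u=2t+1$, bounds the probability of this miss by $\beta+2^{-2t-2}$. Averaging over $x$ and $y$ gives
\[
\mathbb{E}\bigl[\alpha_{t+1}\,\eta_t\,\mathbf{1}_{M_t}\bigr]\;\le\;\beta+2^{-2t-2}.
\]
On $B_t$ we have $\alpha_{t+1}\eta_t\ge2^{-t-2}$. Therefore
\[
\Pr[B_t]\;\le\;\Pr[B_t\cap M_t]+\Pr[\neg M_t]\;\le\;2^{t+2}\beta+2^{1-t}.
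\]
If $\ell>4$, then $2^{1-\ell}>p>32\beta$, and so $\sum_t\Pr[B_t]\le2^{\ell+2}\beta+1/4\le1/2$. If $\ell=4$, there are no such events. In both cases $\Pr[\alpha_4\ge1/16]\ge1/2$.

\smallskip
\emph{The final probe.} The label $z$ is missed on $P_4z^{r_1}$ with probability at least $3/4$. With probability at least $1/4$, this happens and $\alpha_4\ge1/16$. By Lemma~\ref{lem:swap}, a uniformly random $x\in A$ is therefore missed on $P_4x^{r_1}$ with probability at least $1/64$. But Lemma~\ref{lem:probe}(b), with $t=1$ and $u=6$, bounds this probability by $\max\{\beta,2^{-7}\}<1/64$.
\end{proof}

\begin{corollary}[The errors add]
\label{cor:add}
Let $\beta<1/64$, $m\ge1$ and $\nu+T/(m+1)\le T$. The least threshold $h^*$ attainable by a counter algorithm with $m$ counters satisfies
\[
\nu+(1-32\beta)\frac{T-\nu}{m+1}-11\lambda\;\le\;h^*\;\le\;\nu+\frac{T}{m+1}.
\]
If also $\beta\le(m+1)/(\eps T)$ and $m\ge\ln(1/\delta)$, then $h^*=T/(m+1)+\nu\pm\bigO(1/\eps)$.
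\end{corollary}

\begin{proof}
Theorem~\ref{thm:flush} gives $m+1\ge(1-32\beta)T'/(s+10\lambda)$. Solve for $s$ and use $h=s+\nu-1$. For the upper bound, apply Theorem~\ref{thm:upper} with $s=\lfloor T/(m+1)\rfloor+1$. Under the extra conditions, $\beta T/(m+1)\le1/\eps$, and $\nu/(m+1)=\bigO(1/\eps)$ by Lemma~\ref{lem:curve}(e).
\end{proof}

For example, the utility theorem of~\cite{Holland} uses $2k$ counters and $\beta=\delta$, and it assumes $T/k>4(\gamma+1)$. For fixed $\eps$, as $\delta\to0$ and $k\to\infty$, our lower bound gives $T/k\ge(2-o(1))\gamma+(\frac12-o(1))T/k$. That is, $T/k\ge(4-o(1))\gamma$. No counter algorithm of that capacity can improve the constant $4$.

\section{Frequent Items with a Hashed Trie}
\label{sec:trie}

\subsection{Overview}

Let $\delta_0=\eps^3\delta/50$, and let $\pi_0,\mu_0,\nu_0$ be defined as $\pi,\mu,\nu$ with $\delta_0$ in place of $\delta$. By Lemma~\ref{lem:curve}(e),
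\[
\nu_0\le\nu+\bigO(\eps^{-1}\log(2/\eps)).
\]
In this section we assume $\nu_0\le h\le T$. Set $b=\lfloor1/\eps\rfloor$. Lemma~\ref{lem:curve}(b) gives $\pi_0(b)\le e/50$, so $b<\mu_0\le T$. Let $R$ be the power of two with $T/b\le R<2T/b$, and let $L=\lceil2\mu_0/b\rceil\le3T/b$.

Consider a forest of $R$ infinite $4$-ary trees, with roots at depth $1$. Draw a $3$-wise independent hash function $H:\U\to[R]\times[4]^L$. The value $H(x)$ defines the \emph{path} of $x$. It names a root and then $L$ successive children, after which the path always takes the first child.

Each node is a chain of $b$ \emph{slots}, so the slots themselves form a forest. The \emph{rank} of a slot is its position $1,2,\dots$ along any path through it. An arrival takes the first free slot on its path, as in a digital search tree~\cite{CE} with buckets. If that slot has rank $n$, the label is added to the output with probability
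\[
q(n)=\frac{\pi_0(n)-\pi_0(n-1)}{1-\pi_0(n-1)},
\]
where $q(n)=1$ if $\pi_0(n-1)=1$. By Lemma~\ref{lem:curve}(d), $q$ is nondecreasing. By telescoping,
\begin{equation}
\label{eq:hazard}
\prod_{i=1}^{n}(1-q(i))=1-\pi_0(n).
\end{equation}
Algorithm~\ref{alg:trie} stores only the number of occupied slots in each node, called its \emph{load}. The occupant of a slot is used only in the analysis.

\begin{algorithm}[t]
\DontPrintSemicolon
Draw $H$; set every load to $0$; $\hat{\mathcal{T}}\gets\varnothing$\;
\For{each arrival $x$}{
  $v\gets$ the first node on the path of $x$ with $\mathrm{load}(v)<b$\;
  $\mathrm{load}(v)\gets\mathrm{load}(v)+1$\;
  $n\gets b\,(\mathrm{depth}(v)-1)+\mathrm{load}(v)$\;
  With probability $q(n)$, set $\hat{\mathcal{T}}\gets\hat{\mathcal{T}}\cup\{x\}$\;
}
\KwRet $\hat{\mathcal{T}}$ as an unordered set\;
\caption{Hashed Trie Selector}
\label{alg:trie}
\end{algorithm}

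\subsection{The Trie on Neighboring Streams}

One extra update can displace many later arrivals, but the displacements stay on a single path.

\begin{lemma}
\label{lem:path}
Fix $H$, and let $X'$ be obtained from $X$ by deleting an occurrence of $x$. There is a slot $\sigma$ in the tree containing the path of $x$ such that:
\begin{enumerate}
\item[(a)] the slots occupied on $X$ are those occupied on $X'$ together with the additional slot $\sigma$;
\item[(b)] apart from $\sigma$ and its ancestors, every occupied slot has the same label in both runs.
\end{enumerate}
\end{lemma}

\begin{proof}
In each run, the ancestors of an occupied slot are occupied. The claim holds just after the extra update, with $\sigma$ the slot that it takes. Suppose it holds before a later arrival $y$, and let $\sigma'$ be the slot that $y$ takes on $X'$.

If $\sigma'\ne\sigma$, then $\sigma'$ is also the first free slot on the path of $y$ in the run on $X$, and the claim persists. If $\sigma'=\sigma$, then all descendants of $\sigma$ are free in both runs. On $X$, the arrival takes the slot that follows $\sigma$ on its path, and this becomes the new additional slot.
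\end{proof}

\subsection{Privacy}

\begin{theorem}
\label{thm:trieprivacy}
Algorithm~\ref{alg:trie} is $(\eps,\delta)$-$\DP$.
\end{theorem}

\begin{proof}
Let $\A$ denote the algorithm, and take $X,X',x$ as in Lemma~\ref{lem:path}. First fix $H$. The slots taken do not depend on the release coins. We may therefore \emph{mark} each slot of rank $i$ in advance, independently with probability $q(i)$, and output the labels in marked slots.

Let the slot $\sigma$ of Lemma~\ref{lem:path} have rank $n$ and occupant $y$. Let $\Gamma$ consist of $\sigma$ and its ancestors, and let $W$ be the set of labels in marked slots outside $\Gamma$. The set $W$ is the same in both runs and is independent of the marks on $\Gamma$.

Define an ideal output $I$ to be $W$, with $y$ added if some slot of $\Gamma$ is marked. Define $I'$ in the same way using $\Gamma\setminus\{\sigma\}$. By~\eqref{eq:hazard}, these are the same function of $W$ and an independent coin, of bias $\pi_0(n)$ for $I$ and $\pi_0(n-1)$ for $I'$. So $I$ and $I'$ satisfy the $(\eps,\delta_0)$ inequality in both directions.

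Call a node \emph{shared} if it lies on the paths of two distinct labels of $X$. Let $\Delta$ be the greatest depth of a shared node in the tree of $x$. It is $0$ if there is none, and it may be infinite, in which case we read $\pi_0(b\Delta)=1$. A slot of $\Gamma$ of rank greater than $b\Delta$ lies in an unshared node on the path of $y$, so only $y$ can occupy it. Thus $\A(X)=I$ and $\A(X')=I'$, unless a slot of $\Gamma$ of rank at most $b\Delta$ is marked. That event has probability at most $\pi_0(b\Delta)$. For every $Z$,
\begin{equation}
\label{eq:conditional}
\Pr[\A(X)\in Z\mid H]\;\le\;e^{\eps}\Pr[\A(X')\in Z\mid H]+\delta_0+(1+e^{\eps})\,\pi_0(b\Delta),
\end{equation}
and the same holds with $X$ and $X'$ exchanged.

It remains to average over $H$. Let $1\le i\le L$. A given other label shares the depth-$i$ node of $x$ with probability $4^{1-i}/R$. By $3$-wise independence, two given labels other than $x$ share a depth-$i$ node in the tree of $x$ with probability $4^{1-i}/R^2$. There are at most $T\le bR$ labels, so
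\[
\Pr[\Delta\ge i]\;\le\;(b+b^2/2)\,4^{1-i}\;\le\;6\eps^{-2}4^{-i}.
\]
Lemma~\ref{lem:curve}(b,c) gives $\pi_0(bi)\le(\delta_0/\eps)e^{i}$ and $\pi_0(bL)=1$. Hence
\[
\mathbb{E}[\pi_0(b\Delta)]\;\le\;\sum_{i=1}^{L}\Pr[\Delta\ge i]\,\pi_0(bi)
\;\le\;\frac{6\delta_0}{\eps^{3}}\sum_{i\ge1}\Bigl(\frac e4\Bigr)^{i}
\;<\;\frac{13\delta_0}{\eps^{3}} .
\]
The additive term in~\eqref{eq:conditional} thus averages to at most $(1+13(1+e))\,\delta_0/\eps^3<\delta$.
\end{proof}

\subsection{Performance and Utility}

\begin{theorem}
\label{thm:trie}
For $\nu_0\le h\le T$, Algorithm~\ref{alg:trie} is an $(h,\beta)$-selector. Its state consists of $\bigO(\eps T\log(2/\eps)+w)$ bits in the worst case, together with the set $\hat{\mathcal{T}}$, whose largest size has expectation at most $2T/\nu$.
\end{theorem}

\begin{proof}
The algorithm is private and releases only labels that occur. Fix $H$. Successive occurrences of $x$ take slots of increasing rank, so the $i$-th has rank at least $i$. Since $q$ is nondecreasing, \eqref{eq:hazard} shows that $x$ is missed with probability at most $1-\pi_0(f_x)$. This is at most $\beta$ when $f_x\ge\nu_0$.

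At most $T/b$ nodes are full. Every nonempty node is a root or a child of a full node, and there are at most $R+4T/b\le6T/b$ nodes of these kinds. List their loads in breadth-first order, using $\lceil\log_2(b+1)\rceil$ bits each. The list determines which nodes it describes, so no pointers are needed. As $b\ge1/(2\eps)$, it has $\bigO(\eps T\log(2/\eps))$ bits. For $H$, truncate the values of a random polynomial of degree at most two over a sufficiently large binary field. This takes $\bigO(w+\log R+L)=\bigO(w+\eps T)$ bits.

The set $\hat{\mathcal{T}}$ only grows. By~\eqref{eq:offline} and Lemma~\ref{lem:curve}(b,c), its expected final size is at most $\sum_x\pi(f_x)\le T/\mu\le2T/\nu$.
\end{proof}

\begin{corollary}[Hashing beats counters]
\label{cor:separation}
Fix $\eps$, let $T$ be sufficiently large, and suppose $\log(1/\delta)=\bigO(w)$. Let $h=\nu_0\le T/2$ and $k=T/h$. Then Algorithm~\ref{alg:trie} uses $\bigO(k)$ words in expectation. Every counter algorithm that is an $(h,\beta)$-selector holds $\Omega(T)=\Omega(k\log(1/\delta))$ labels in expectation on some stream, even if order comparisons are allowed.
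\end{corollary}

\begin{proof}
By Lemma~\ref{lem:curve}(e), $s=\bigO(1)$, and both $h$ and $\nu$ are $\Theta(\log(2/\delta))$. Theorem~\ref{thm:trie} gives $\bigO(T+kw)=\bigO(kw)$ bits. The lower bound is Lemma~\ref{lem:expected}.
\end{proof}

At this threshold, a counter algorithm saves at most a constant factor over storing the whole stream. The trie has the same order of memory as non-private $\spacesaving$.

\section{The Memory of Arbitrary Algorithms}
\label{sec:bits}

Lemma~\ref{lem:probe} turns the state of any selector into an approximate membership structure. The standard lower bound for such structures, which goes back to Carter et al.~\cite{CFGMW}, then shows that our two algorithms are nearly optimal. This applies in particular to any selector built from a frequency oracle.

\begin{theorem}
\label{thm:bits}
Let $\nu\le h\le T/2$ and $J=\min\{h,\;s+w/\eps\}$. Every one-pass $(h,\beta)$-selector has expected memory at least $Tw/(32J)$ bits. If $h\ge\nu_0$, there is one with expected memory $\bigO(\log(2/\eps)\,Tw/J)$ bits.
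\end{theorem}

\begin{proof}
For the lower bound, let $t=\lfloor w/2\rfloor-1$ and $j=\min\{h,\;s+1+t\lambda\}\le J$. Since $T'\ge T/2\ge j$, the number $N=\lfloor T'/j\rfloor$ is at least $T/(4J)$. Draw $a_1,\dots,a_N$ independently and uniformly from $\U$, and let $P=a_1^j\cdots a_N^j$. Let $\rho$ be the entire random tape and $\Sigma$ the state after $P$. The pair $(\Sigma,\rho)$ determines the set
\[
K=\{y\in\U:\ y\text{ is released on }Py^{r_t}\}.
\]
Lemma~\ref{lem:probe}(b), with $u=0$, gives $\Pr[a_i\in K]\ge1/2$. For an independent uniform label $z$, Lemma~\ref{lem:probe}(a) gives
\[
\Pr[z\in K]\;\le\;N/|\U|+2^{-t-1}\;\le\;2^{-w/2}+2^{-t-1}\;\le\;2^{-t}.
\]

The mutual information $I(a_i;\Sigma,\rho)$ is the relative entropy between the laws of $(a_i,\Sigma,\rho)$ and $(z,\Sigma,\rho)$. An event with probabilities $p$ and $p'$ under two laws shows that their relative entropy is at least $p\log_2(1/p')-1$. Hence $I(a_i;\Sigma,\rho)\ge t/2-1\ge w/8$, using $w\ge16$. The $a_i$ and $\rho$ are mutually independent, so the expected length of $\Sigma$ is at least
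\[
I(a_1,\dots,a_N;\Sigma\mid\rho)\;\ge\;\sum_{i=1}^N I(a_i;\Sigma,\rho)\;\ge\;\frac{Nw}{8}\;\ge\;\frac{Tw}{32J}.
\]
Some fixed choice of $P$ attains this average.

For the upper bound, if $s\ge J/2$, then Theorem~\ref{thm:upper} uses $\bigO(Tw/s)=\bigO(Tw/J)$ bits. Otherwise $s<h/2$ and $s<w/\eps$. These imply $\nu>h/2\ge J/2$ and $J<2w/\eps$. Both $Tw/\nu$ and $\eps T$ are then at most $2Tw/J$, and Theorem~\ref{thm:trie} gives the bound.
\end{proof}

\section{Conclusion}

For counter algorithms with a small recall failure probability, the expanded capacity of private $\spacesaving$ is necessary: the number of counters is governed by $h-\nu$. Hashing can remove this overhead. For fixed $\eps$ and $\nu_0\le h\le T/2$, the better of shifted $\mg$ and the hashed trie has optimal expected memory up to a constant factor.

We do not know whether the factor $1-32\beta$ in Theorem~\ref{thm:flush}, or the factors $\log(2/\eps)$ in the threshold and memory of the trie, can be removed. The bit complexity for $\nu\le h<\nu_0$ is also not settled in general. A version of the trie with fast updates and a worst-case bound on its stored labels would be of practical interest.

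\appendix

\section{Related Work}
\label{app:related}

Chan et al.~\cite{CLSX} privatized $\mg$ with noise that grows with the number of counters, and Lebeda and T\v{e}tek~\cite{LT} removed that dependence. The question studied here comes from the capacity expansion of Holland~\cite{Holland}. Theorem~\ref{thm:upper} is a short combination of ideas from~\cite{LT} and~\cite{CGSS,DVGM}. Our main contributions are the lower bounds and the trie.

Without a memory limit, our problem is known as partition selection. Harrison and Manurangsi~\cite{HM} extended its optimal rule to approximate R\'enyi privacy. Cohen et al.~\cite{CGSS} found the best private post-processing of a given weighted sample. Their optimality is relative to the sampling scheme, whereas our bounds range over summaries.

The closest precedent for the trie is the mechanism of Aum\"uller, Lebeda and Pagh~\cite{ALP}, which also stores small counts in a hashed, unary form. It starts from an aggregated vector and publishes a private frequency oracle. The trie processes unaggregated updates, keeps its loads secret, and publishes labels.

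Dinur et al.~\cite{DSWZ} separated private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi~\cite{ELM} proved unconditional separations for user-level privacy under continual release. Cummings et al.~\cite{CEMMOZ} gave an information-theoretic lower bound for identifying overactive users, which is similar in spirit to the counting in Theorem~\ref{thm:bits}. Our bounds concern event-level privacy and a single release, and they measure memory against the distance to the offline threshold.

\section{Deferred Proof from Section~\ref{sec:prior}}
\label{app:curve}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Let $d=\delta/(e^{\eps}-1)$, so that $\delta/(2\eps)\le d\le\delta/\eps<1$. The first expression in $\Phi$ is at most the second exactly when $p\le p_0=(1-\delta)/(e^{\eps}+1)$. Moreover,
\[
p_0<\tfrac12<\frac{e^{\eps}+\delta}{e^{\eps}+1}=\Phi(p_0).
\]
A step of the recurrence that ends below $1/2$ therefore uses the first expression. A step that starts at or above $1/2$ uses the second, capped at $1$. Solving the two linear recurrences gives
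\begin{align}
\pi(n)&=d\,(e^{\eps n}-1) &&(0\le n<\mu),\label{eq:low}\\
1-\pi(\mu+i)+d&=\max\{d,\;e^{-\eps i}(1-\pi(\mu)+d)\} &&(i\ge0).\label{eq:high}
\end{align}
Also, $\pi(n)\le d(e^{\eps n}-1)$ for every $n$. It follows that
\begin{equation}
\label{eq:mu}
\mu=\Bigl\lceil\tfrac1\eps\ln\bigl(1+\tfrac1{2d}\bigr)\Bigr\rceil .
\end{equation}

(a) By~\eqref{eq:low}, $\pi(\mu-1-i)\le e^{-\eps i}\pi(\mu-1)\le e^{-\eps i}/2$ for $0\le i\le\mu-1$. By~\eqref{eq:high}, $1-\pi(\mu+i)\le e^{-\eps i}/2$. Now use $e^{-\eps\lambda}\le1/2$ and $\pi(0)=0$.

(b) The first bound follows from $\pi(n)\le de^{\eps n}$. The second is trivial for $n=0$ and for $n\ge\mu$. For $1\le n<\mu$, convexity of~\eqref{eq:low} gives $\pi(n)\le n\,\pi(\mu-1)/(\mu-1)\le n/(2\mu-2)\le n/\mu$.

(c) By~\eqref{eq:mu}, $e^{-\eps\mu}(\frac12+d)\le d$. Apply~\eqref{eq:high} with $i=\mu$.

(d) We have
\[
\frac{1-\Phi(p)}{1-p}=\max\Bigl\{e^{\eps}-\frac{e^{\eps}-1+\delta}{1-p},\;\;e^{-\eps}\Bigl(1-\frac{\delta}{1-p}\Bigr),\;\;0\Bigr\},
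\]
and each term is nonincreasing in $p$.

(e) By~\eqref{eq:mu}, $\mu=\eps^{-1}\ln(\eps/\delta)\pm\bigO(1/\eps)$. Let $a=1-\pi(\mu)+d$. Then $a\le3/2$, and the second expression in $\Phi$ gives $a\ge e^{-\eps}(1-\pi(\mu-1)+d)\ge1/(2e)$. By~\eqref{eq:high},
\[
\nu-\mu=\max\Bigl\{0,\;\Bigl\lceil\tfrac1\eps\ln\tfrac{a}{\beta+d}\Bigr\rceil\Bigr\}.
\]
Since $\beta+d$ is at most $3/2$ and within a factor of two of $\beta+\delta/\eps$, this equals $\eps^{-1}\ln(1/(\beta+\delta/\eps))\pm\bigO(1/\eps)$.
\end{proof}

\end{document}
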